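\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Costs}{\mathcal C}
\newcommand{\Values}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tow}{\operatorname{tow}}

\title{\bf\Large Self-financing tallies: the information needed\\ for efficient trade without a subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much certified public information allows efficient trade to pay for itself. A certifier announces a statistic of market composition. A mechanism must then be efficient, ex post incentive compatible and ex post individually rational, with no deficit in expectation. In one-to-one matching markets with independent private values, $K$ possible costs and $L$ possible values, the worst-case number of announcements is $(1+o(1))\log^*\min\{K,L\}$, where $\log^*$ is the iterated logarithm. The upper bound holds for any number of traders, any trading network and any known independent prior. Four bits suffice for up to a billion types, but no fixed number of bits suffices for all such markets. If types may be correlated, or if the budget must balance at every profile, the worst-case number of announcements is of order $\log\min\{K,L\}$.
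\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Efficient trade between privately informed parties usually needs outside money. A buyer can understate her value and a seller can overstate her cost, and the rents that deter them add up to more than the gains from trade. In the bilateral problem of \citet{MS} with a common support, the necessary subsidy equals the entire expected surplus.

Certified information can replace the subsidy. \citet{Vaccari} lets a registry announce a \emph{tally}, which is a statistic of the numbers of traders of each type, and cancels trade when the reports contradict it. With $K$ seller types and $L$ buyer types, $\max\{K,L\}$ announcements are necessary and sufficient to expose every unilateral lie. This is enough information to describe one trader's type completely. A market, however, does not have to expose every lie. It only has to reduce rents until trade can cover them.

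This paper finds how much information that takes when values are private and independent. The mechanism must be fully efficient, truthful and voluntary at every profile, and its operator must break even on average under a known prior. Write $R=\min\{K,L\}$. The number of announcements required in the worst case lies between
\[
\log^*R-\log^*\log^*R-3\qquad\text{and}\qquad\log^*R+16 .
\]
Here $\log^*R$ counts how often the binary logarithm must be applied to bring $R$ down to at most one. The upper bound allows any number of traders, each buying or selling one unit, and any restrictions on who may trade with whom. It needs no regularity of the distributions. The lower bound already holds with one seller and one buyer.

The same analysis gives the rate at which information replaces money. With sixteen announcements, no subsidy is needed if $R\le2^{30}$, and a fraction $2^{-32}$ of expected surplus suffices for every $R$. A seventeenth announcement lowers the fraction to $2^{-256}$. In general, the worst-case fraction is the reciprocal of a tower of twos whose height is asymptotically the number of announcements.

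To see where the tower comes from, consider one seller and one buyer. Measure the distance from the cost to the value by the number of times that supply doubles between them, and announce a range containing this distance. If the range begins at $e$, neither party can pretend that the distance is less than $e$. The operator then loses about $2^{-e}$, in suitable units, for each further distance in the range. So the range can extend to roughly $2^e$ before the losses matter, and the next range can extend exponentially further. The remaining losses are recovered through one more announcement, which identifies some trades that can bear a bid--ask spread. The main work is to place these spreads so that they cover the losses for arbitrary distributions. The construction does so separately at each price level, and this allows it to be carried over to a whole market without adding announcements.

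Independence and the averaging of the budget both matter. If either is dropped, the worst-case number of announcements becomes $\Theta(\log R)$. On the other hand, the main conclusion survives a limited form of adverse selection. When sellers also privately know which of a fixed number of quality grades they hold, and their types are drawn independently from a common distribution, a polynomial in $\log^*K$ suffices.

\subsection{Related literature}

The closest paper is \citet{Vaccari}. From it I take the certified tally, the count of announcements as a measure of disclosure, and the use of a modular sum against unilateral deviations. Its Appendix B.2 expresses the least disclosure for general mechanisms as a minimum over partitions of the censuses, and evaluates that minimum when no two neighboring censuses can be pooled. Proposition~\ref{prop:log} below gives the worst-case order of this minimum under private values. The main theorems concern the weaker requirement of no expected deficit, under which the impossibility of \citet{MS} still holds. \citet{MM} study that requirement together with dominant strategies and ex post participation.

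\citet{Nakamura} asks what information resolves impossibilities in public decision problems, and finds that bounds on the maximal surplus suffice for budget feasibility while its exact level is needed for budget balance. \citet{KP}, \citet{BPS} and \citet{PBS} derive revenue-maximizing efficient mechanisms for given type spaces. The payments used below are their weakest-type payments in a one-dimensional setting. The problem here is to choose the information that defines those type spaces. \citet{DKQ} bound the number of signals needed to approximate welfare when a mediator informs a price-setting seller, and \citet{DFLLR} obtain approximations from single samples.

Without certified information, the best budget-feasible mechanism for independent types guarantees half of the gains from trade \citep{LQRW,BCWWX}. The first constant guarantee is due to \citet{DMSW}, and the idea of comparing prices through doublings of a quantile comes from their argument. \citet{LHB} and \citet{Yenmez} keep full efficiency and study the outside budget it requires. The former also decompose a budget price by price. Finally, a public signal can make independent types correlated, but the results below do not use the side bets of \citet{CM}. Incentives and participation are ex post throughout.

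\section{Model}

There are finitely many sellers and buyers. Each seller has one unit and privately knows her cost, which lies in a set $\Costs$ of $K$ real numbers. Each buyer wants one unit and privately knows her value, which lies in a set $\Values$ of $L$ real numbers. Payoffs are quasilinear and outside options are zero. Let $R=\min\{K,L\}$, and write $\omega$ for a profile of types. Every profile is admissible.

Agents belong to publicly known \emph{groups}, each consisting only of sellers or only of buyers. A public list specifies which seller groups are compatible with which buyer groups. A matching pairs compatible agents, and its surplus is the sum of matched values minus the sum of matched costs. A matching is \emph{efficient} if it attains the maximal surplus $W^*(\omega)$. With one group on each side, this is a double auction, and it is the private-values case of \citet{Vaccari}. With one agent in each group, it is a market on an arbitrary bipartite network.

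A prior is \emph{independent} if types are independent across agents and identically distributed within each group. Since groups may be singletons, this covers all product distributions.

\subsection{Tallies and self-financing trade}

The \emph{census} lists the number of agents of each type in each group. A \emph{tally} with $m$ announcements is a function $\phi$ of the profile that depends only on the census and takes at most $m$ values. A certifier announces $z=\phi(\omega)$. Agents then report types, and a mechanism chooses a matching and transfers as a function of $z$ and the reports. It has no other information about $\omega$.

\begin{definition}
A tally and a mechanism \textbf{support efficient trade} if, at every profile $\omega$ and after the announcement $\phi(\omega)$, truthful reports produce an efficient matching, every agent obtains a nonnegative payoff, and no agent gains from a unilateral false report.
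\end{definition}

The \emph{deficit} at $\omega$ is the sum of the transfers that agents receive under truthful reports.

\begin{definition}
A tally is \textbf{self-financing} under a prior if, together with some mechanism, it supports efficient trade with expected deficit at most zero.
\end{definition}

The tally and the mechanism may depend on the prior. Agents need not know the prior, since it enters only the operator's budget.

Let $\kappa^{\mathrm{sf}}(K,L)$ be the least $m$ such that every market with at most $K$ costs and at most $L$ values has, under each independent prior, a self-financing tally with $m$ announcements. Set $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*x$ be the least integer $j\ge0$ with $\tow(j)\ge x$.

\section{Analysis}

\subsection{The least number of announcements}

\begin{theorem}\label{thm:main}
For all $K,L\ge1$, with $R=\min\{K,L\}$,
\[
\log^*R-\log^*\log^*R-3\ \le\ \kappa^{\mathrm{sf}}(K,L)\ \le\ \log^*R+16 .
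\]
Moreover, $\kappa^{\mathrm{sf}}(K,L)\le16$ whenever $R\le2^{30}$.
\end{theorem}

The theorem follows from bounds on the subsidy that remains with a given number of announcements. Define
\[
\varepsilon_{16}=2^{-32},\qquad \varepsilon_{m+1}=2^{-\varepsilon_m^{-1/4}}\quad(m\ge16).
\]
Thus $\varepsilon_{17}=2^{-256}$ and $\varepsilon_{18}=2^{-2^{64}}$. In general, $\varepsilon_m\le\tow(m-13)^{-8}$.

\begin{theorem}\label{thm:subsidy}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $m\ge16$. In every market with an independent prior, some tally with $m$ announcements and some mechanism support efficient trade with expected deficit at most $\varepsilon_m\E W^*$. If $R\le1/(4\varepsilon_m)$, the tally can be chosen to be self-financing.
\item Let $m\ge1$ and $n\ge\tow(m+\log^*m+3)$. There is a market with one seller, one buyer, $K=L=n$ and an independent prior in which supporting efficient trade with $m$ announcements requires an expected deficit of at least $\frac mn\E W^*>0$.
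\end{enumerate}
\end{theorem}

The next three subsections explain these bounds. Proofs are in Appendix~\ref{app:proofs}.

\subsection{One seller and one buyer}

A \emph{labeling} $\lambda$ assigns a label to each pair $(c,v)\in\Costs\times\Values$ with $c<v$. For such a pair, define
\begin{align*}
\beta(c,v)&=\min\{v'\in\Values: v'>c,\ \lambda(c,v')=\lambda(c,v)\},\\
\sigma(c,v)&=\max\{c'\in\Costs: c'<v,\ \lambda(c',v)=\lambda(c,v)\}.
\end{align*}
If the label is announced, $\beta$ is the lowest value that the buyer can claim while still trading, and $\sigma$ is the highest cost that the seller can claim. The operator can collect $\beta$ and pay $\sigma$. Note that $c<\beta\le v$ and $c\le\sigma<v$.

For a price level $t\notin\Costs\cup\Values$, let
\[
\Gamma(t)=\Pr(c<v,\ \beta>t)-\Pr(c<v,\ \sigma>t).
\]
The operator's expected revenue is $\int\Gamma(t)\,dt$, while expected surplus is $\int\Pr(c<t<v)\,dt$. The central lemma compares the two integrands at every $t$.

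\begin{lemma}\label{lem:label}
Let $c\in\Costs$ and $v\in\Values$ be independent, and let $m\ge16$. There is a random labeling with $m$ labels, drawn independently of $(c,v)$, such that
\[
\Gamma(t)\ge-\varepsilon_m\Pr(c<t<v)\qquad\text{for every }t\notin\Costs\cup\Values,
\]
where probabilities include the draw of the labeling. If $R\le1/(4\varepsilon_m)$, the labeling can be chosen so that $\Gamma(t)\ge0$ for every such $t$.
\end{lemma}

In the second case, the price paid by the buyer first-order stochastically dominates the price received by the seller. Randomization is only a device in the proof. The final tally is deterministic.

The construction divides the price line into blocks. A block ends once supply has at least doubled and demand has at least halved. Pairs whose cost and value lie in different blocks need only three labels. Within a block, one of the two curves changes by a factor of at most two. Suppose it is demand. Pairs in the block are then labeled by the distance described in the introduction. Moreover, the next block contains at least half as much buyer probability as this one. A spread is charged to those buyers, at a location drawn to match the losses inside the block.

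\subsection{Markets of any size}

In a larger market, the agents who trade can be divided into \emph{pools}, determined by the census up to the names of their members. Each pool has equally many sellers and buyers, and its highest cost $c_P$ is below its lowest value $v_P$. In a double auction, all trading agents form one pool. When groups are singletons, the pools are the matched pairs. The certifier announces
\begin{equation}\label{eq:tally}
\phi(\omega)=\Big(\sum_P\lambda_P(c_P,v_P)\Big)\bmod m ,
\end{equation}
where each $\lambda_P$ comes from Lemma~\ref{lem:label}. A trader who changes her report and continues to trade can affect only the label of her own pool. The sum therefore restricts her as much as that label would.

One difficulty remains. The types in a pool are selected by competition with the rest of the market, so a guarantee about expected revenue under the prior would not apply to them. The guarantee at each price level does apply. At a given level $t$, either competition already prevents a loss, or every realization with $c_P<t<v_P$ leads to the same set of traders. In the second case there is no selection at $t$.

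\subsection{Why no fixed number suffices}

No mechanism can improve on the prices $\beta$ and $\sigma$.

\begin{lemma}\label{lem:rents}
Suppose that a tally and a mechanism support efficient trade between one seller and one buyer. Define $\beta$ and $\sigma$ using the tally as the labeling. The deficit is at least $\sigma-\beta$ when $c<v$, and at least zero otherwise.
\end{lemma}

Theorem~\ref{thm:subsidy}(ii) uses costs $2^n-2^i$ with probabilities proportional to $2^{-i}$, and equally likely values $2^n-2^j$. Every pair with $j<i$ contributes about the same amount to expected surplus. For a given value, each announcement earns the operator a bounded margin. For a given cost, the buyer's rent is large unless the distances $i-j$ at which new announcements first appear grow at most exponentially from one to the next. Covering all distances then takes about $\log^*n$ announcements.

\subsection{Correlated types and exact budget balance}

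\begin{proposition}\label{prop:log}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item In every market, efficient trade can be supported with $\lfloor\log_2R\rfloor+1$ announcements by a mechanism in which each matched buyer pays exactly what her seller receives and no other transfers are made. No prior is used.
\item For every $n$, there is a market with one seller, one buyer, $K=L=n$ and a possibly correlated prior in which every self-financing tally has at least $\frac12\ln n-1$ announcements.
\end{enumerate}
\end{proposition}

A budget that balances at every profile is self-financing under every prior. The worst-case number of announcements is therefore $\Theta(\log R)$ both under exact budget balance and under expected budget balance with arbitrary priors. In part (i), each pool trades at a posted price, adjusted for competition. The announcement concerns only how coarse a grid that price lies on.

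\section{Discussion and extensions}

The main model assumes that buyers do not care about a seller's private information. Appendix~\ref{app:grades} lets each seller privately know both her cost and one of $Q$ quality grades, and lets buyers have arbitrary values for the grades. If everyone may trade with everyone, and seller types are independent, identically distributed and independent of buyer types, then $Q(Q+1)(\log^*K+17)^Q$ announcements are self-financing. The bound depends neither on market size nor on the number of buyer types. I do not know whether the exponent $Q$ is necessary.

The subsidy bound does not depend on the number of types, so it also applies to the original bilateral problem. Appendix~\ref{app:continuum} shows that, for independent types in $[0,1]$ with positive expected surplus, seventeen announcements reduce the subsidy to at most $2^{-31}$ of that surplus.

Two limitations are shared with \citet{Vaccari}. The results bound what the certifier discloses, although computing the tally may require the whole census. They also establish that truthful reporting is an ex post equilibrium, without excluding other equilibria. In addition, the constant sixteen has not been optimized, and the gap of order $\log^*\log^*R$ in Theorem~\ref{thm:main} remains open.

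\section{Conclusion}

With independent private values and a budget that must hold on average, very little certified information removes the need to subsidize efficient trade. The worst-case number of announcements grows like the iterated logarithm of the number of types, and the upper bound does not grow with the market. Correlation or exact budget balance raises the requirement to the ordinary logarithm. Both are far below the $\max\{K,L\}$ announcements needed to expose every lie.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{The bilateral labeling}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
There are finitely many labelings, so the distributions over them form a compact set. The required inequalities are preserved under limits. We may therefore assume that $c$ and $v$ have full support. We may also assume that some pair has $c<v$.

On the event $c<v$, say that there is a \emph{gain at $t$} if $\sigma<t<\beta$ and a \emph{loss at $t$} if $\beta<t<\sigma$. Both imply $c<t<v$, and
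\[
\Gamma(t)=\Pr(\text{gain at }t)-\Pr(\text{loss at }t).
\]

\emph{Step 1: removing atoms.} Let $\eta>0$ be smaller than every distance between distinct points of $\Costs\cup\Values$. Let $U,U'$ be uniform on $(0,1)$, independent of each other and of the types. Put $\tilde c=c+\eta U$ and $\tilde v=v+\eta U'$. Supply and demand,
\[
S(t)=\Pr(\tilde c<t),\qquad D(t)=\Pr(\tilde v>t),
\]
are continuous. Both are positive exactly on $(t_0,\bar t)$, where $t_0=\min\Costs$ and $\bar t=\max\Values+\eta$. We will construct a random labeling $\tilde\lambda$ of the real pairs $t_0<x<y<\bar t$, and set
\[
\lambda(c,v)=\tilde\lambda(c+\eta U,\,v+\eta U').
\]
The same $U,U'$ are used for all pairs, and they are part of the draw of $\lambda$.

Both $\Gamma(t)$ and $\Pr(c<t<v)$ are constant between consecutive points of $\Costs\cup\Values$. It suffices to consider \emph{regular} levels $t$, meaning those outside all the intervals $[x,x+\eta]$ with $x\in\Costs\cup\Values$. Adding the noise never moves a type across a regular level, so $\Pr(c<t<v)=S(t)D(t)$. Outside $(t_0,\bar t)$ this probability and $\Gamma(t)$ vanish. A loss at a regular $t$ implies that
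\begin{equation}\label{eq:loss}
\tilde\lambda(\tilde c,y)=\tilde\lambda(x,\tilde v)=\tilde\lambda(\tilde c,\tilde v)
\quad\text{for some }x,y\text{ with }\tilde c<y<t<x<\tilde v,
\end{equation}
as one sees by taking $y=\beta+\eta U'$ and $x=\sigma+\eta U$.

\emph{Step 2: blocks.} Given $t_k<\bar t$, let $t_{k+1}$ be the least $t\in(t_k,\bar t\,]$ such that
\[
S(t)\ge2S(t_k)\quad\text{and}\quad D(t)\le D(t_k)/2,
\]
and let $t_{k+1}=\bar t$ if there is none. Since $S(t_1)>0$ and $S\le1$, the process reaches $\bar t$ after finitely many steps. The \emph{blocks} are $I_k=[t_k,t_{k+1})$. Demand at least halves across every block, and supply at least doubles across every block except possibly the last.

Call $I_k$ a \emph{demand block} if $D(t_{k+1})=D(t_k)/2$. Such a block is not the last, and
\begin{equation}\label{eq:demand}
\Pr(\tilde v\in I_{k+1})\ge\tfrac12D(t_{k+1})=\tfrac12\Pr(\tilde v\in I_k).
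\end{equation}
Call every other block a \emph{supply block}. By continuity and the choice of $t_{k+1}$, a supply block has $S(t_{k+1})\le2S(t_k)$. It is not the first, and
\begin{equation}\label{eq:supply}
\Pr(\tilde c\in I_{k-1})\ge\tfrac12S(t_k)\ge\tfrac12\Pr(\tilde c\in I_k).
\end{equation}

\emph{Step 3: base labels.} If $x\in I_k$ and $y\in I_l$ with $l>k$, give $(x,y)$ the \emph{outer} label $\min\{l-k,3\}$.

If $x<y$ lie in the same demand block $I_k$, put
\[
S_k(x)=\Pr(t_k\le\tilde c<x),\qquad\Delta(x,y)=\log_2\frac{S_k(y)}{S_k(x)}.
\]
In a supply block, put $D_k(x)=\Pr(x<\tilde v<t_{k+1})$ and $\Delta(x,y)=\log_2(D_k(x)/D_k(y))$. In either case, let $\Delta=\infty$ if the denominator is zero. Let $r=m-5$ and
\[
d_0=0,\qquad d_s=2^{s-6}\quad(1\le s\le11),\qquad d_{s+1}=2^{d_s/4}\quad(11\le s<r).
\]
Then $d_1=1/32$, $d_{11}=32$ and $2^{-d_r}=\varepsilon_m$. Give $(x,y)$ the \emph{inner} label $s$, where $s\in\{0,\dots,r\}$ is the largest index with $d_s\le\Delta(x,y)$. There are three outer and $r+1$ inner labels, for a total of $m-1$.

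\emph{Step 4: the last label.} A \emph{spread system} is a finite family of pairs of sets $(A_k,B_k)$ in which the $A_k$ are pairwise disjoint, the $B_k$ are pairwise disjoint, and $A_k$ lies entirely below $B_k$. Given a spread system, define $\tilde\lambda$ by giving one new label to all pairs in $\bigcup_kA_k\times B_k$ and keeping the base label elsewhere.

Suppose that $(\tilde c,\tilde v)\in A_k\times B_k$. By disjointness, $(\tilde c,y)$ has the new label only if $y\in B_k$, and $(x,\tilde v)$ has it only if $x\in A_k$. So \eqref{eq:loss} cannot hold. If, in addition, $A_k$ lies below $t$ and $B_k$ lies above $t$, there is a gain at $t$. Thus, whichever spread system is used, a loss requires \eqref{eq:loss} to hold for the base labels.

We use each of the following four systems with probability $1/4$. All draws are independent of $(\tilde c,\tilde v)$.
\begin{enumerate}[label=(\alph*)]
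\item Take $A_k=I_{k-1}$ and $B_k=I_{k+1}$ whenever both blocks exist.
\item For each demand block $I_k$, draw $v^*$ from the law of $\tilde v$ conditional on $I_k$. Independently, draw an integer $Z\ge1$ with $\Pr(Z=j)=1/(j(j+1))$. Take
\[
A_k=\{x\in I_k:S_k(x)\le2^{-Z}S_k(v^*)\},\qquad B_k=I_{k+1}.
\]
\item For each supply block with $\Pr(\tilde c\in I_k)>0$, draw $c^*$ from the law of $\tilde c$ conditional on $I_k$, and draw $Z$ as above. Take
\[
A_k=I_{k-1},\qquad B_k=\{y\in I_k:D_k(y)\le2^{-Z}D_k(c^*)\}.
\]
\item Draw $\tau$ uniformly from $R$ regular \emph{critical levels}, specified in Step 7. Take the single pair $A=(-\infty,\tau)$ and $B=(\tau,\infty)$.
\end{enumerate}
Fix a regular $t\in(t_0,\bar t)$, and let $I_k$ be its block.

\emph{Step 5: losses with an outer label.} Suppose that \eqref{eq:loss} holds with outer label $e$. Then $\tilde c$ lies at least $e$ blocks below $I_k$, and $\tilde v$ lies at least $e$ blocks above it. They are at least $2e$ blocks apart, which is consistent with label $e$ only if $e=3$. So either such a loss is impossible, or the blocks $I_{k-3}$ and $I_{k+3}$ exist and its probability is at most
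\[
S(t_{k-2})D(t_{k+3})\le\tfrac1{16}S(t_k)D(t_{k+1}).
\]
In the latter case, the probability that system (a) is chosen and produces a gain at $t$ is at least
\[
\tfrac14\Pr(\tilde c\in I_{k-1})\Pr(\tilde v\in I_{k+1})\ge\tfrac1{16}S(t_k)D(t_{k+1}).
\]

\emph{Step 6: losses with an inner label.} Such a loss requires $\tilde c,\tilde v\in I_k$. Suppose that $I_k$ is a demand block. If $S_k(t)=0$, the loss has probability zero, so assume $S_k(t)>0$.

Fix $\tilde v\in(t,t_{k+1})$, and put $\zeta=\Delta(t,\tilde v)$ and $\nu=\nu(\tilde v)=\lfloor\zeta\rfloor+1$. Condition on $\tilde c\in[t_k,t)$, and put $\xi=\Delta(\tilde c,t)$. The ratio $S_k(\tilde c)/S_k(t)$ is uniform on $(0,1)$, so $\Pr(\xi\ge d)=2^{-d}$ for $d\ge0$. Also, $\Delta(\tilde c,\tilde v)=\xi+\zeta$. If \eqref{eq:loss} holds with inner label $s$, then
\[
\xi\ge d_s,\qquad\zeta\ge d_s,\qquad\text{and, if }s<r,\quad\xi+\zeta<d_{s+1}.
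\]
In particular, $s$ is determined by $\zeta$. There are four cases.
\begin{itemize}
\item If $s=0$, then $\nu=1$. The conditional probability of a loss is at most $1-2^{-1/32}\le1/32$.
\item If $1\le s\le10$, a loss is impossible, because $d_{s+1}=2d_s$.
\item If $11\le s<r$, the probability is at most $2^{-d_s}=d_{s+1}^{-4}$. Here $d_{s+1}\ge256$ is an integer and $\nu\le d_{s+1}$, so $d_{s+1}^4\ge16\nu(\nu+1)$.
\item If $s=r$, the probability is at most $2^{-d_r}=\varepsilon_m$.
\end{itemize}
In every case it is at most $\frac1{16\nu(\nu+1)}+\varepsilon_m$. Set
\[
H=\E\left[\frac{\one\{t<\tilde v<t_{k+1}\}}{\nu(\tilde v)(\nu(\tilde v)+1)}\right].
\]
The probability of a loss with an inner label is then at most
\begin{equation}\label{eq:inner}
\tfrac1{16}S_k(t)H+\varepsilon_mS(t)D(t).
\end{equation}

Now consider system (b). The event that $v^*>t$ and $Z=\nu(v^*)$ has probability $H/\Pr(\tilde v\in I_k)$. On this event,
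\[
\tfrac12S_k(t)\le2^{-Z}S_k(v^*)<S_k(t).
\]
Hence $A_k$ lies below $t$ and contains $\tilde c$ with probability at least $S_k(t)/2$, while $B_k$ lies above $t$. By \eqref{eq:demand}, the probability that system (b) is chosen and produces a gain at $t$ is at least
\[
\frac14\cdot\frac{H}{\Pr(\tilde v\in I_k)}\cdot\frac{S_k(t)}2\cdot\Pr(\tilde v\in I_{k+1})\ \ge\ \frac1{16}S_k(t)H .
\]
This covers the first term of \eqref{eq:inner}. For a supply block, reflect the line and exchange the roles of buyer and seller. The same argument applies with $D_k$, system (c) and \eqref{eq:supply}.

The gains counted in Steps 5 and 6 occur under different systems, so their probabilities add. This proves that $\Gamma(t)\ge-\varepsilon_mS(t)D(t)$.

\emph{Step 7: removing the remainder.} Gains under system (d) have not been counted. At a critical level $\tau$ they give
\[
\Gamma(\tau)\ge\Big(\frac1{4R}-\varepsilon_m\Big)S(\tau)D(\tau),
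\]
which is nonnegative if $R\le1/(4\varepsilon_m)$.

If $R=K$, choose for each cost a regular critical level below it, with no point of $\Costs\cup\Values$ in between. Take any $t\notin\Costs\cup\Values$. If $t>\max\Costs$, then $\sigma<t$ always, so $\Gamma(t)\ge0$. Otherwise, let $\tau$ be the critical level of the smallest cost above $t$. Then $\sigma>t$ if and only if $\sigma>\tau$, and $\beta>\tau$ implies $\beta>t$. Hence $\Gamma(t)\ge\Gamma(\tau)\ge0$. If $R=L<K$, place the critical levels just above the values and argue symmetrically.
\end{proof}

\subsection{From pairs to markets}

We first fix a tie-breaking rule. Add distinct small positive constants to the agents' types. Choose them so that the members of each group are consecutive in the order of the constants, and every seller's constant exceeds every buyer's. Take them small enough that distinct types keep their order and that maximizing perturbed surplus also maximizes true surplus at every profile. Write $h\succ k$ if the perturbed type of agent $h$ exceeds that of agent $k$.

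A set $T$ of agents is \emph{feasible} if it is the set of agents matched by some matching. Let $\mathbf n$ list the number of its members in each group. For every $\mathbf n$ that arises, fix nonnegative integers $y_{ab}$, indexed by compatible seller and buyer groups, whose row and column sums are given by $\mathbf n$. Form a directed graph on the groups, with an arc $a\to b$ for each compatible pair and an arc $b\to a$ whenever $y_{ab}>0$. Agent $h$ \emph{reaches} agent $k$ if a directed path, possibly of length zero, leads from the group of $h$ to the group of $k$. A \emph{holder} is a buyer in $T$ or a seller outside $T$. Up to a constant, surplus is the sum of the holders' types. The next lemma is the usual alternating-path test for optimality.

\begin{lemma}\label{lem:test}
At each profile, a unique feasible set $T^*(\omega)$ maximizes perturbed surplus. A feasible $T$ equals $T^*(\omega)$ if and only if $h\succ k$ whenever a holder $h$ reaches a nonholder $k$. The census determines how many agents of each group and type belong to $T^*(\omega)$.
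\end{lemma}

\begin{proof}
Suppose that a holder $h$ reaches a nonholder $k$. Along a simple path, raise $y$ by one on arcs from sellers to buyers and lower it by one on the other arcs. This shows that switching the trading status of $h$ and $k$ gives a feasible set, in which $k$ replaces $h$ as a holder. Every maximizer therefore satisfies $h\succ k$.

Conversely, let $T$ pass the test and let $T'\ne T$ be feasible. Match $T$ according to $y$ and direct these edges from buyers to sellers. Match $T'$ in any way and direct these edges from sellers to buyers. The symmetric difference of the matchings consists of directed cycles and at least one directed path. Each path starts at a holder $h$ and ends at a nonholder $k$ whom $h$ reaches. Passing from $T$ to $T'$ replaces each such $h$ by the corresponding $k$, and so strictly lowers perturbed surplus.

Finally, the holders in a group are its highest members under $\succ$. Comparisons across groups depend only on types and groups. If types are permuted within groups, taking the same number of highest members as holders therefore passes the test again.
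\end{proof}

Uniqueness implies \emph{monotonicity}: raising the value of a trading buyer, or lowering the cost of a trading seller, leaves $T^*$ unchanged.

Consider the undirected graph whose edges are the pairs with $y_{ab}>0$. A \emph{pool} $P$ of $T$ consists of the members of $T$ in one connected component with at least one edge. It contains $|P|/2$ sellers and $|P|/2$ buyers, all of whom reach one another. Let $c_P$ be its highest cost and $v_P$ its lowest value. Let $\ell_P$ be the highest type of a nonholder outside $P$ who is reached from $P$, or $-\infty$ if there is none. Let $u_P$ be the lowest type of a holder outside $P$ who reaches $P$, or $+\infty$ if there is none. Given $T$, these two numbers depend only on the types $\omega_{-P}$ outside $P$. Lemma~\ref{lem:test} gives two facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $T^*(\omega)=T$, then $c_P<v_P$, $\ell_P\le v_P$, $c_P\le u_P$ and $\ell_P\le u_P$. The first inequality is strict because sellers have the larger constants.
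\item Fix $\omega_{-P}$ such that $T^*=T$ for at least one choice of the types in $P$. If $\ell_P<t<u_P$, then $T^*=T$ for every choice with $c_P<t<v_P$. Indeed, all comparisons involving a member of $P$ then hold strictly, and the other comparisons do not change.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:subsidy}(i)]
Put $\varepsilon=0$ if $R\le1/(4\varepsilon_m)$, and $\varepsilon=\varepsilon_m$ otherwise. For a fixed feasible $T$ and pool $P$, the variables $c_P$ and $v_P$ are independent under the unconditional prior. Their laws depend only on $\mathbf n$ and the component. For each $\mathbf n$ and each component, draw a labeling from Lemma~\ref{lem:label} for these laws, with labels $0,\dots,m-1$, and denote it by $\lambda_P$. Define $\phi$ by \eqref{eq:tally}, summing over the pools of $T^*(\omega)$. For every draw, Lemma~\ref{lem:test} shows that $\phi$ depends only on the census.

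The mechanism \emph{accepts} the reports if their tally equals the announcement. If they are not accepted, there is no trade and no transfer. If they are accepted, it matches the set $T^*$ of the reported profile. Given the other reports, a trading buyer pays the lowest value with which she would be accepted and trade. A trading seller receives the highest cost with which she would be accepted and trade. Other agents make no transfers.

A buyer pays the same price after every accepted report with which she trades. If she trades under truthful reporting, this price is at most her value. If she does not, monotonicity implies that it exceeds her value. Sellers are symmetric. Hence efficient trade is supported.

Consider a buyer in a pool $P$, and replace her value by the price she pays. By monotonicity, the set of traders is unchanged. So are the tally and the labels of all other pools, and therefore so is the label of $P$. By (F1), the new lowest value in $P$ exceeds $c_P$ and is at least $\ell_P$. It follows that she pays at least $\max\{\beta_P,\ell_P\}$, where $\beta_P=\beta(c_P,v_P)$ is computed from $\lambda_P$. Likewise, every seller in $P$ receives at most $\min\{\sigma_P,u_P\}$. The revenue from $P$ is thus at least $\frac{|P|}2\int X_P(t)\,dt$, where
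\[
X_P(t)=\one\{\max\{\beta_P,\ell_P\}>t\}-\one\{\min\{\sigma_P,u_P\}>t\}.
\]

Fix $T$, $P$, $\omega_{-P}$ and $t\notin\Costs\cup\Values$. We claim that, averaging over the types in $P$ and the labeling,
\begin{equation}\label{eq:pool}
\E\big[\one\{T^*=T\}X_P(t)\big]\ge-\varepsilon\Pr(T^*=T,\ c_P<t<v_P).
\end{equation}
This is trivial if $T^*=T$ is impossible given $\omega_{-P}$. If $t<\ell_P$ or $t>u_P$, it holds because $X_P(t)\ge0$. If $\ell_P<t<u_P$, then $X_P(t)=\one\{\beta_P>t\}-\one\{\sigma_P>t\}$. This vanishes unless $c_P<t<v_P$, and in that event $T^*=T$ by (F2). Since the types in $P$ are independent of $\omega_{-P}$, the left side of \eqref{eq:pool} is exactly $\Gamma(t)$ and the right side is $-\varepsilon\Pr(c_P<t<v_P)$. Lemma~\ref{lem:label} proves the claim.

Average \eqref{eq:pool} over $\omega_{-P}$, integrate over $t$, and sum over $T$ and $P$ with weights $|P|/2$. The expected deficit, averaged over the labelings, is at most
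\[
\varepsilon\,\E\sum_{P}\frac{|P|}2(v_P-c_P)\le\varepsilon\,\E W^*,
\]
where the sum is over the pools of $T^*(\omega)$. Some draw of the labelings does at least as well as the average. Fix that draw.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:rents}]
The deficit equals total payoffs minus surplus. If $c\ge v$, surplus is zero and payoffs are nonnegative. If $c<v$, the profiles $(c,v)$ and $(c,\beta)$ have the same announcement. By reporting $\beta$, the buyer obtains the truthful outcome at $(c,\beta)$, in which she trades and pays at most $\beta$. Her truthful payoff is therefore at least $v-\beta$. Similarly, the seller's is at least $\sigma-c$. Subtracting $v-c$ from the sum gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsidy}(ii)]
Let $c_i=2^n-2^i$ for $1\le i\le n$ and $v_j=2^n-2^j$ for $0\le j\le n-1$. Give $(c_i,v_j)$ weight $2^{-i}$, and let the prior be proportional to these weights. It is independent. All sums below are weighted and run over pairs with $c_i<v_j$, that is, with $j<i$. Each pair contributes less than one to surplus, so total surplus is at most $n^2$. By Lemma~\ref{lem:rents}, it suffices to show that the sum of
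\[
\sigma-\beta=(v-\beta)-(v-\sigma)
\]
is at least $mn$.

Fix $j$ and an announcement that occurs at some $(c_i,v_j)$ with $i>j$. Let $i_0$ be the least such $i$. All these pairs have $v-\sigma<2^{i_0}$, and their total weight is less than $2^{1-i_0}$. The sum of $v-\sigma$ over all pairs is therefore at most $2mn$.

Now fix $i$, and let $\rho_i$ be the sum of $v-\beta$ over $j<i$. Order these pairs by the distance $e=i-j\in\{1,\dots,i\}$. Let $1=e_1<\dots<e_p$, with $p\le m$, be the distances at which an announcement appears for the first time, and put $e_{p+1}=i+1$. If $e_s<e<e_{s+1}$, the announcement at distance $e$ has already appeared at a distance of at most $e_s$. That pair contributes at least $2^{-e_s}-2^{-e}\ge2^{-e_s-1}$ to $\rho_i$. Consequently, if $\rho_i\le6m$, then
\[
e_{s+1}\le e_s+1+12m\,2^{e_s}\le13m\,2^{e_s}\qquad(1\le s\le p).
\]

Let $h=\log^*m+3$, so that $\tow(h)\ge16m$. For $x\ge16m$ we have $26m\,2^{x/2}\le2^x$. Induction on $s$ now gives $2e_s\le\tow(h+s-1)$. Thus $\rho_i\le6m$ implies $2(i+1)\le\tow(h+m)\le n$. Every $i>n/2$ therefore has $\rho_i>6m$, and the sum of $v-\beta$ over all pairs exceeds $3mn$. Subtracting $2mn$ completes the proof.
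\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $1/\varepsilon_{16}=\tow(3)^8$. If $1/\varepsilon_m\ge x^8$ with $x=\tow(m-13)\ge16$, then $1/\varepsilon_{m+1}\ge2^{x^2}\ge(2^x)^8$. Hence $1/\varepsilon_m\ge\tow(m-13)^8$ for all $m\ge16$. The condition $R\le1/(4\varepsilon_m)$ thus holds for $m=\log^*R+16$. It also holds for $m=16$ when $R\le2^{30}$. Theorem~\ref{thm:subsidy}(i) gives both upper bounds.

Let $m=\kappa^{\mathrm{sf}}(K,L)$. Theorem~\ref{thm:subsidy}(ii) with $n=R$ shows that $R<\tow(m+\log^*m+3)$, so $\log^*R\le m+\log^*m+3$. Either $m\ge\log^*R$, or $\log^*m\le\log^*\log^*R$. The lower bound follows in both cases.
\end{proof}

\subsection{Correlation and exact balance}

Part (i) combines posted prices, as in \citet{HR}, with the standard dyadic decomposition of a triangular matrix into rectangles. Part (ii) applies the familiar equal-revenue distribution to the gap between value and cost.

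\begin{proof}[Proof of Proposition~\ref{prop:log}]
(i) Suppose that $R=K$, and list the costs as $c^1<\dots<c^K$. For $c<v$, the indices $k$ with $c\le c^k<v$ form a nonempty interval of integers. Let $\lambda(c,v)$ be the largest $s$ such that this interval contains a multiple of $2^s$. That multiple $k^*$ is unique, since one of two consecutive multiples of $2^s$ is a multiple of $2^{s+1}$. Put $\pi(c,v)=c^{k^*}$. Changing one of $c$ and $v$ gives nested intervals. If the label is unchanged, uniqueness in the larger interval shows that $\pi$ is unchanged.

Use this labeling in \eqref{eq:tally} with $m=\lfloor\log_2K\rfloor+1$. Cancel trade unless the reports are accepted. After accepted reports, match $T^*$ within pools, and let everyone in pool $P$ trade at the point $p_P$ of $[\ell_P,u_P]$ nearest to $\pi(c_P,v_P)$. By (F1),
\[
\max\{c_P,\ell_P\}\le p_P\le\min\{v_P,u_P\},
\]
so truthful payoffs are nonnegative.

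If a trader changes her report, is accepted and still trades, then $T^*$, $\ell_P$, $u_P$ and the label of her pool are unchanged, and so is her price. Suppose next that a buyer trades in pool $P$ after a false report but does not trade when truthful. At her true value, the test in Lemma~\ref{lem:test} fails for the set selected after the false report. The failing comparison must involve her. Her true value is therefore at most $\max\{c_P,\ell_P\}\le p_P$. Likewise, a seller who enters through a false report has true cost at least $\min\{v_P,u_P\}\ge p_P$. All other deviations yield zero. If $R=L$, list the values instead and use the indices with $c<v^k\le v$.

(ii) Let $\Costs=\{0,\dots,n-1\}$ and $\Values=\{1,\dots,n\}$. Give weight $1/(d(d+1))$ to each pair with $v-c=d\ge1$, and zero to other pairs. Weighted surplus is
\[
\sum_{d=1}^n\frac{n+1-d}{d+1}\ge n(\ln n-2).
\]
Fix a cost and an announcement. The corresponding pairs with $c<v$ share a value $d_0$ of $\beta-c$, and their total weight is at most $1/d_0$. So the weighted sum of $\beta-c$ is at most $mn$. The same holds for $v-\sigma$. Since $\sigma-\beta=(v-c)-(\beta-c)-(v-\sigma)$, Lemma~\ref{lem:rents} shows that a self-financing tally has $2mn\ge n(\ln n-2)$.
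\end{proof}

\section{Extensions}

\subsection{Privately known quality}\label{app:grades}

Suppose that each seller privately knows a grade $q\in\{1,\dots,Q\}$ and a cost in $\Costs$. Each buyer privately knows a type $\theta$ from a finite set and values grade $q$ at $v_\theta(q)$. Every buyer may trade with every seller, and the census counts the agents of each type. This is the environment of \citet{Vaccari}, with a grade standing for a class of qualities that all buyers value alike.

\begin{theorem}
Suppose that sellers' grade--cost pairs are independent and identically distributed, and independent of the profile of buyer types. There is a self-financing tally with at most $Q(Q+1)(\log^*K+17)^Q$ announcements.
\end{theorem}

\begin{proof}
Let $\mathbf N=(N_q)$ count the sellers of each grade. A vector of prices for the grades present \emph{supports} a matching if each buyer's purchase, or lack of one, is optimal at those prices, and so is each seller's decision whether to sell. It is \emph{competitive} if it supports some matching. We use three standard facts about assignment markets \citep{SS}. Competitive prices exist, each competitive price vector supports exactly the efficient matchings, and there is a largest competitive price vector $w$.

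Let $\mathbf n=(n_q)$ be the lexicographically smallest vector of sales by grade among efficient matchings, and select an efficient matching with these sales. The census determines $\mathbf N$, $\mathbf n$ and $w$. We need two properties.

\emph{(A) If a seller of grade $q$ trades in the selected matching and her cost is changed to any cost below $w_q$, then $\mathbf n$ and $w$ are unchanged and she trades in every efficient matching.} After the change, $w$ supports exactly those previously efficient matchings in which she trades. These include the selected one, so $\mathbf n$ is unchanged. The price vectors weakly above $w$ that support that matching are the same before and after the change, so $w$ is unchanged.

\emph{(B) If one buyer's type changes, at most one $n_q$ rises and at most one falls, each by one unit.} The lexicographic rule amounts to adding small grade-specific constants to costs. Take optimal matchings for the perturbed problem before and after the change. On a component of their symmetric difference that avoids the buyer, they have equal surplus, since otherwise one could be improved. We may therefore assume that they differ on at most one path or cycle. Only the endpoints of a path change trading status. If both are sellers, the path has even length, so one starts trading and the other stops.

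For $n_q\ge1$, let $c_q$ be the $n_q$-th lowest cost in grade $q$, so that $c_q\le w_q$. Fix $\mathbf N$, $\mathbf n$ and such a $q$. Let $E$ be the event that these vectors occur and $c_q<w_q$. On $E$, the set $J$ of trading sellers of grade $q$ consists of those with cost below $w_q$. By (A), their costs can all be lowered to $\min\Costs$ without changing $w$. Hence $J$ and the types outside $J$ determine $w_q$. By (A) again, given $J$ and those types, the event is exactly that all members of $J$ have grade $q$ and cost below $w_q$. Summing over $J$ and the outside types gives
\[
\Pr(E,\ c_q=c,\ w_q=v)=\gamma(c)\,\psi(v)\,\one\{c<v\}
\]
for some $\psi\ge0$. Here $\gamma$ is the law of the largest of $n_q$ independent costs drawn conditional on grade $q$.

Apply Lemma~\ref{lem:label} to $\gamma$ and the normalization of $\psi$, taking $\Values$ to be the finite set of values of $w_q$ over all profiles. Integrating $\Gamma$ and fixing a good draw gives a labeling with $\log^*K+16$ labels such that
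\begin{equation}\label{eq:grade}
\E\big[\one_E\,(\beta_q-\sigma_q)\big]\ge0,
\end{equation}
where $\beta_q=\beta(c_q,w_q)$ and $\sigma_q=\sigma(c_q,w_q)$. If $E$ has probability zero, any labeling will do. Let $\lambda_q$ be the label of $(c_q,w_q)$ under the labeling for $(\mathbf N,\mathbf n,q)$. Use one extra label when $n_q=0$ or $c_q=w_q$, and in the latter case put $\beta_q=\sigma_q=c_q$. Announce
\[
\Big(\sum_qqN_q\bmod Q,\quad\sum_qq\,n_q\bmod(Q+1),\quad\lambda_1,\dots,\lambda_Q\Big).
\]
Cancel trade if the reports imply another announcement. Otherwise, carry out the selected matching.

Pay $\sigma_q$ to each trading seller of grade $q$. This is at least her cost. A false grade changes the first entry and is rejected. Consider two accepted cost reports with which a seller trades. By (A), they give the same $\mathbf n$ and $w$. Together with $\mathbf N$ and the label, these determine $\sigma_q$, so she receives the same price. If she trades after a false report but not when truthful, (A) shows that her true cost is at least the resulting $w_q\ge\sigma_q$. Thus no seller gains by lying.

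For buyers, consider an auxiliary auction of $n_q$ units of each grade $q$, in which the auctioneer values an unsold unit at $\beta_q$. The selected assignment is efficient in this auction, because it is supported by the prices $w_q\ge\beta_q$. Charge each buyer her Vickrey--Clarke--Groves pivot payment. By (B) and the second entry of the tally, an accepted false report by a buyer leaves $\mathbf n$ unchanged. It then leaves every $c_q$ and $\lambda_q$ unchanged, and hence every $\beta_q$. The auxiliary auction is therefore the same, so truthful reporting is optimal and yields a nonnegative payoff.

Pivot payments are nonnegative. A buyer who receives grade $q$ pays at least $\beta_q$, since her unit could be left unsold in her absence. Revenue is thus at least $\sum_{q:n_q\ge1}n_q(\beta_q-\sigma_q)$, which has nonnegative expectation by \eqref{eq:grade}.
\end{proof}

\subsection{A continuum of types}\label{app:continuum}

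\begin{corollary}
Consider one seller and one buyer with independent types in $[0,1]$ and $\E W^*>0$. For every $m\ge16$, efficient trade can be supported with $m+1$ announcements and expected deficit at most $2\varepsilon_m\E W^*$.
\end{corollary}

\begin{proof}
On a grid of mesh $\delta$, round the cost up to $c^+$ and the value down to $v^-$. By Lemma~\ref{lem:label}, some labeling of the rounded pairs satisfies
\[
\E\big[(\sigma-\beta)\one\{c^+<v^-\}\big]\le\varepsilon_m\E W^*.
\]
Announce its label if $c^+<v^-$, and a new label otherwise. Reject reports that imply a different announcement.

After one of the first $m$ labels, accepted reports lead to trade. The buyer pays $\beta\le v$ and the seller receives $\sigma\ge c$. Neither can change her own price with an accepted report. After the new label, trade occurs if the reported value exceeds the reported cost, with the buyer paying the reported cost and the seller receiving the reported value. This is truthful and voluntary, and its deficit is at most $2\delta$. Choose $\delta$ so that $2\delta\le\varepsilon_m\E W^*$.
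\end{proof}

\end{document}
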